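\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{parts}{\begin{enumerate}[label=(\roman*),noitemsep]}{\end{enumerate}}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Ess}{\mathcal{E}_{\mathcal{I}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\at}{at}

\title{Sample Complexity of Learning Interventional Markov Equivalence Classes of Gaussian Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

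\begin{document}
\maketitle

\begin{abstract}
The skeleton of a directed acyclic graph (DAG) is identifiable without interventions. We ask how much interventions reduce the number of samples needed to estimate it. We consider well-conditioned Gaussian causal models on $p$ variables with an arbitrary structure and random edge weights. For every conservative family of intervention targets, we show that the optimal sample size is $4^a$ up to factors polynomial in $p$, where $a$ is the size of the largest vertex set that no target splits. The lower bound holds for all estimators. The upper bound is attained by an elimination algorithm that returns the whole interventional essential graph. In particular, observational data require about $4^p$ samples, and each well-chosen experiment reduces the sample size to about its square root. If the targets may be drawn at random and cover $m$ vertices in total, with $1\ll m\ll p$, the exponent lies asymptotically between $(p/m)\log m$ and $(p/m)\log p$.
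\end{abstract}

\section{Introduction}

Causal relations between random variables are often described by a directed acyclic graph (DAG). Conditional independences in the observational distribution reveal the skeleton of this graph and the direction of some of its edges. Intervention experiments reveal further directions. \citet{HB12} determined exactly which ones: under a conservative family of targets $\I$, the DAG is identifiable up to its $\I$-Markov equivalence class, which is represented by the $\I$-essential graph.

This theory makes no distinction between families of targets as far as the skeleton is concerned, since all of them identify it. Hauser and B\"uhlmann nevertheless remark, in their discussion of the two-stage procedure of \citet{HG08}, that interventional data can improve the \emph{estimation} of the skeleton as well. How large is this improvement, and which property of the targets governs it?

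We answer both questions for Gaussian models with random weights. Let $a$ be the size of the largest vertex set that no target in $\I$ splits. Our first contribution is a lower bound: every estimator needs about $4^a$ samples to find the skeleton of an arbitrary DAG. This holds although the models in question have bounded condition number and no exponentially weak edges. Our second contribution is an algorithm that finds the entire $\I$-essential graph from about $4^a$ samples. Interventional data can therefore be exponentially more valuable than observational data, even for a feature of the DAG that observational data identify.

Section~\ref{sec:model} defines the sample complexity of a family of targets and states the main theorem. Section~\ref{sec:lower} constructs the models behind the lower bound, and Section~\ref{sec:upper} presents the algorithm. Section~\ref{sec:random} extends both bounds to randomly drawn targets. Notation and standard facts are collected in Appendix~\ref{app:facts}, and the proofs are given in Appendix~\ref{app:proofs}.

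\subsection{Related Work}

For a fixed model, the maximizer of the BIC score is consistent for the interventional Markov equivalence class \citep{HB15}. Faithfulness alone gives no uniform guarantee \citep{RSSW03}. Finite sample results usually assume that exponentially many quantities are either zero or bounded away from zero, for example partial correlations \citep{KB07} or the regression coefficients of all orderings \citep{vdGB13}. The closest earlier work is that of \citet{URBY13}, who show that the first assumption, strong faithfulness, often fails for random weights. Their result limits the guarantees available for the PC algorithm, but leaves open whether another estimator can succeed. Under equal error variances, which make the ordering of the variables identifiable, polynomial sample sizes suffice \citep{GTA22,DKY25}. We know of no earlier superpolynomial lower bound for all estimators under random weights, and of no determination of the sample size for a general family of targets.

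A second line of work counts calls to an exact conditional independence oracle. The number of calls can be exponential in the in-degree \citep{MAGK21} or in the size $s$ of the largest undirected clique of the essential graph \citep{ZSU24}. \citet{FZU26} give the bounds $2^{\Omega(s)}$ and $p^{O(s)}$, and \citet{SZU24} need polynomially many calls when the interventions identify the DAG completely. Our hard graphs hide a missing edge in a clique, an idea we take from these lower bounds. Those bounds do not themselves restrict the sample size, since one sample covariance matrix serves all tests at once. The number of experiments needed for complete identification was studied by \citet{EGS05}, and for random targets by \citet{HLV14}.

Several of our tools come from elsewhere. Removing vertices one at a time goes back to \citet{DT92}. Testing removability inside the Markov blanket is due to \citet{MAGK21}, and \citet{GBH19} compare diagonal entries of precision matrices to find terminal vertices. Independent parameters with bounded densities are the setting of smoothed analysis \citep{ST04,BV06}. The lower bound combines the second moment method \citep{IS03} with the fact that a Wishart matrix has independent regression parameters in every ordering, which is the basis of the priors of \citet{GH02}.

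\section{Model}\label{sec:model}

Graphs have the vertex set $[p]=\{1,\dots,p\}$ or a subset of it. The \textbf{family} of a vertex $v$ in a DAG $D$ is $\fa_D(v):=\pa_D(v)\cup\{v\}$. Logarithms are natural, and $p$ is assumed to exceed an absolute constant.

\subsection{Gaussian Causal Models: A Short Review}

A \textbf{Gaussian causal model} with structure $D$ is a matrix $L$ with positive diagonal such that $L_{vu}=0$ unless $u\in\fa_D(v)$. It describes the random vector $X$ solving $LX=\xi$, where $\xi\sim\mathcal N(0,\Id)$. Thus the arrow $u\to v$ has weight $-L_{vu}/L_{vv}$, and the error variance at $v$ is $L_{vv}^{-2}$.

An intervention with \textbf{target} $I\subset[p]$ sets the variables in $I$ to independent standard normal values. This replaces the rows of $L$ indexed by $I$ with the corresponding rows of $\Id$. We call the resulting matrix $L^{(I)}$ and write
\[
K^{(I)}:=(L^{(I)})^\tr L^{(I)},\qquad \Sigma^{(I)}:=(K^{(I)})^{-1}
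\]
for the precision and covariance matrices. The target $\emptyset$ gives observational data. A family of targets $\I$ is \textbf{conservative} if no vertex lies in all of its members.

\begin{definition}[Atoms]
Two vertices lie in the same \textbf{atom} of $\I$ if every target in $\I$ contains both of them or neither. The atom of $v$ is denoted by $\at(v)$, and $a(\I)$ is the size of a largest atom.
\end{definition}

We use the following criterion for $\I$-Markov equivalence, written $\sim_\I$.

\begin{theorem}[{\citealp[Theorem 10]{HB12}}]\label{thm:HB}
Let $\I$ be conservative. Then $D_1\sim_\I D_2$ if and only if $D_1$ and $D_2$ have the same skeleton, the same v-structures, and the same orientation on every edge that joins two different atoms.
\end{theorem}

The original form of the last condition asks that deleting the arrows into $I$ leaves the same skeleton in both DAGs, for each $I\in\I$. The two forms agree, because the deletion of an edge depends on its orientation exactly when one of its ends lies in $I$ and the other does not. The \textbf{$\I$-essential graph} $\Ess(D)$ is the union of the DAGs equivalent to $D$. It can be computed from any one of them in polynomial time \citep[Algorithm 1]{HB12}.

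\subsection{Sample Complexity: New Concepts and Results}

No finite sample size works for all weights, since an edge can be arbitrarily weak. We therefore let the structure be arbitrary, but require the weights to carry a small amount of randomness.

\begin{definition}[Regular random model]\label{def:regular}
A \textbf{regular random model} consists of a DAG $D$ and a random Gaussian causal model $L$ with structure $D$ such that
\begin{parts}
\item the entries $L_{vu}$, $u\in\fa_D(v)$, are independent and have densities bounded by $p$;
\item the event $\Omega$ that all eigenvalues of all $K^{(I)}$, $I\subset[p]$, lie in $[1/p,p]$ has probability at least $0.9$.
\end{parts}
\end{definition}

The matrix $L$ is drawn once, and all samples are then generated from it. A \textbf{procedure} for $\I$ requests $n$ samples, each under a target from $\I$, and returns a graph. It may be randomized, and it may choose each target after seeing the earlier samples. It knows neither $D$ nor the densities of the weights.

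\begin{definition}[Sample complexity]
The \textbf{sample complexity} $n^*(\I)$ is the least $n\ge1$ for which some procedure returns the skeleton of $D$ with probability at least $2/3$ in every regular random model. The probability is taken over the weights, the samples and the procedure.
\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that every conservative family $\I$, with $a=a(\I)$, satisfies
\[
c\,4^{a}a^{-11}\;\le\; n^*(\I)\;\le\; C\,4^{a}p^{34}.
\]
The upper bound is attained by a procedure that returns $\Ess(D)$ and uses $2^ap^{O(1)}$ arithmetic operations once the sample covariance matrices are formed.
\end{theorem}

We write $x\approx y$ if $x/y$ lies between $p^{-C}$ and $p^C$ for an absolute constant $C$. A \textbf{backward neighbor} of an $\I$-essential graph $G$ is the $\I$-essential graph of a DAG obtained by deleting one arrow from a representative of $G$. These are the candidates in a backward step of the GIES algorithm of \citet{HB12}.

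\begin{corollary}\label{cor:designs}
\leavevmode
\begin{parts}
\item For observational data, $n^*(\{\emptyset\})\approx4^p$.
\item For observational data together with single-vertex interventions at $k<p$ vertices, $n^*(\I)\approx4^{p-k}$.
\item Among families of the form $\{\emptyset,I_1,\dots,I_k\}$, the minimum of $n^*(\I)$ is $\approx4^{\lceil p/2^k\rceil}$.
\item For every conservative family, $n^*(\I)\approx b(\I)^2$, where $b(\I)$ is the largest number of backward neighbors of an $\I$-essential graph.
\end{parts}
\end{corollary}

\subsection{Discussion}

A method that first estimates the skeleton from observational data, and uses experiments only to orient edges, is subject to part (i) of the corollary. A method that uses all data for the skeleton can attain part (iii). A polynomial sample size is possible exactly when $a(\I)=O(\log p)$, which takes $\log_2p-\log_2\log_2p-O(1)$ targets. Up to polynomial factors, the identifiable orientations require no further samples.

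The bound $p$ in Definition~\ref{def:regular} is a convenience. Replacing it by a higher power of $p$ changes only the exponent $34$, which we have not optimized. Theorem~\ref{thm:main} concerns the worst structure. If the in-degrees are known to be at most $d$, Propositions~\ref{prop:correct} and~\ref{prop:samples} give the smaller bound $4^dp^{O(1)}$.

\section{Hidden Backward Steps}\label{sec:lower}

This section treats observational data on the vertex set $[r]$. The models constructed here will be placed inside an atom, where every experiment either leaves them untouched or overwrites all of their variables.

\subsection{Definitions and Motivation}

For $u<w$ in $[r]$ and $R\subset[r]\setminus\{u,w\}$, let $S$ be the set of the remaining vertices. Order the vertices as $(S,u,w,R)$, with $S$ and $R$ each in increasing order. Let $D_{u,w,R}$ be the complete DAG along this ordering with the arrow $u\to w$ deleted. Its v-structures are $u\to x\leftarrow w$ for $x\in R$. These DAGs represent the $\binom r2 2^{r-2}$ backward neighbors of the complete graph.

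\begin{definition}[Planted model]\label{def:planted}
Put $N:=100r$. The \textbf{planted model} with index $(u,w,R)$ has structure $D_{u,w,R}$ and independent entries
\[
\sqrt N\,L_{vx}\sim\mathcal N(0,1)\quad\text{for } x\in\pa(v),\qquad N L_{vv}^2\sim\chi^2_{N-k(v)},
\]
where $k(v)$ is the number of vertices after $v$ in the ordering.
\end{definition}

\begin{lemma}\label{lem:regular}
The entries of a planted model have densities bounded by $10\sqrt r$. With probability at least $1-3re^{-r/2}$, all eigenvalues of all $K^{(I)}$ lie in $[1/4,9/4]$.
\end{lemma}

The density bound also shows that, with probability $1-O(r^{-3/2})$, all nonzero entries exceed $r^{-4}$ in absolute value. So the edges are not very weak, and the covariance is well-conditioned.

The difficulty has another source. Every pair of vertices has $2^{r-2}$ partial correlations, and one expects the smallest of them to be about $2^{-r}$ by chance. The missing edge is marked only by one partial correlation being exactly zero. Telling zero from $2^{-r}$ takes about $4^r$ samples.

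\subsection{A Lower Bound for All Estimators}

The next proposition shows that no other feature of the data reveals the missing edge. Its proof compares all planted models with one Wishart distribution.

\begin{proposition}\label{prop:lower}
Let $r\ge30$ and $n\le4^rr^{-11}$. Draw the index $(u,w,R)$ uniformly, draw $L$ from the planted model, and draw $n$ observational samples from $L$. Then every estimator, possibly randomized, identifies the pair $\{u,w\}$ with probability at most $14/r$.
\end{proposition}

\section{Sink Elimination}\label{sec:upper}

Let $\I$ be conservative. We may assume $|\I|\le2p$: at most $p-1$ targets generate the same atoms, and at most $p$ further targets keep the family conservative. If $\emptyset\in\I$, we use $\emptyset$ for the latter purpose. By Theorem~\ref{thm:HB}, this does not change the equivalence classes. For each vertex $v$ we fix a target $J_v\in\I$ that does not contain $v$ and depends only on $\at(v)$.

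\subsection{Removing a Vertex}

\begin{definition}[$\I$-sink]
A vertex $v$ is an \textbf{$\I$-sink} of a DAG $H$ if its children lie in $\at(v)$ and can be listed as $c_1,\dots,c_k$, with $k\ge0$, such that
\[
\fa_H(c_j)=\fa_H(v)\cup\{c_1,\dots,c_j\}\qquad\text{for }1\le j\le k.
\]
\end{definition}

Every sink is an $\I$-sink. An $\I$-sink can be turned into a sink by reversing covered arrows, in the sense of \citet{C95}, inside its atom. In the next lemma, targets are restricted to the vertex set at hand.

\begin{lemma}\label{lem:remove}
Let $v$ be an $\I$-sink of a DAG $H$, and let $W$ be the set of the other vertices.
\begin{parts}
\item For every Gaussian causal model with structure $H$, there is one with structure $H[W]$ whose covariance matrices are $\Sigma^{(I)}_{W,W}$ for all $I\in\I$.
\item Let $\hat H$ be a DAG in which $v$ is a sink and is adjacent to the same vertices as in $H$. If $\hat H[W]\sim_\I H[W]$, then $\hat H\sim_\I H$.
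\end{parts}
\end{lemma}

\subsection{The Algorithm}

For $W\subset[p]$, let $K^{I,W}:=(\Sigma^{(I)}_{W,W})^{-1}$. The algorithm uses two kinds of \textbf{statistics}, with $I,J\in\I$:
\begin{itemize}[noitemsep]
\item \textbf{entries} $K^{I,W}_{xy}$, where $x,y\in W$ are distinct;
\item \textbf{contrasts} $K^{I,W}_{vv}-K^{J,W}_{vv}$, where $v\in W\setminus(I\cup J)$.
\end{itemize}
We estimate them by substituting sample covariance matrices. For a threshold $\lambda>0$, a statistic is \textbf{declared zero} if its estimate is less than $\lambda/2$ in absolute value, and \textbf{declared nonzero} otherwise.

The algorithm also takes a relation $\rightsquigarrow$ on $[p]$, where $y\rightsquigarrow x$ means that $y$ may be an ancestor of $x$. For Theorem~\ref{thm:main} we use the full relation, which holds for all pairs. A smaller relation is needed only in Section~\ref{sec:random}.

\begin{center}
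\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1} (Sink elimination).

\smallskip
Start with $W=[p]$ and an empty graph $\hat D$. While $W\ne\emptyset$, take the smallest $v\in W$ that passes the three tests below, performed in this order, and abort if there is none. Add arrows from all vertices of $Q\setminus\{v\}$ to $v$ in $\hat D$, and delete $v$ from $W$. At the end, return $\Ess(\hat D)$.
\begin{enumerate}[label=(T\arabic*)]
\item $K^{I,W}_{vx}$ is declared zero for all targets $I\ni v$ and all $x\in W\setminus\{v\}$.
\item $K^{I,W}_{vv}-K^{J,W}_{vv}$ is declared zero for all targets $I,J\not\ni v$.
\item Put
\begin{align*}
Q&:=\{v\}\cup\{x\in W\setminus\{v\}: K^{J_v,W}_{vx}\text{ is declared nonzero}\},\\
T&:=\{x\in Q\cap\at(v): y\rightsquigarrow x\text{ for all }y\in Q\setminus\at(v)\}.
\end{align*}
For every $U\subset T\setminus\{v\}$, all off-diagonal entries of $K^{J_v,Q\setminus U}$ are declared nonzero. The set $U=\emptyset$ is examined first, and the test stops at the first failure.
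\end{enumerate}
\end{minipage}}
\end{center}

Tests (T1) and (T2) check that the children of $v$ lie in its atom. Test (T3) then has to search only through subsets of that atom.

\subsection{Correctness and Sample Size}

We will show that only about $2^{a(\I)}$ statistics have to be bounded away from zero, and that they can be listed before the weights are drawn.

\begin{definition}[Exposed statistic]
An entry $K^{I,W}_{xy}$ is \textbf{exposed} if $x,y\in\fa_D(c)$ for some $c\in W\setminus I$. A contrast $K^{I,W}_{vv}-K^{J,W}_{vv}$ is \textbf{exposed} if $v$ has a child in $(W\cap I)\setminus J$.
\end{definition}

Let $W_0:=[p]$, and obtain $W_{t+1}$ from $W_t$ by deleting the smallest $\I$-sink of $D[W_t]$. Fix a nonrandom relation $\prec$ on $[p]$, and put
\[
C(c):=\{x\in\fa_D(c)\cap\at(c): y\prec x\text{ for all }y\in\fa_D(c)\setminus\at(c)\}.
\]
Let $\mu\in[p]$ be an upper bound on all $|C(c)|$. The value $\mu=a(\I)$ is always admissible.

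\begin{definition}[Critical statistic]
An exposed statistic is \textbf{critical} if its vertex set is one of the $W_t$, or if it is an entry of $K^{J_c,(\fa_D(c)\cap W_t)\setminus U}$ for some $t$, some $c\in W_t$ and some $U\subset C(c)$.
\end{definition}

There are at most $2p^4+p^42^\mu\le2p^42^\mu$ critical entries and at most $4p^4$ critical contrasts. The list depends on $D$, $\I$ and $\prec$, but not on $L$.

\begin{proposition}\label{prop:correct}
Suppose that
\begin{enumerate}[label=(\alph*),noitemsep]
\item every statistic that vanishes is declared zero;
\item every critical statistic is declared nonzero;
\item $\rightsquigarrow$ contains every arrow of $D$ between different atoms, and is contained in $\prec$.
\end{enumerate}
Then Algorithm~1 returns $\Ess(D)$ after $2^\mu p^{O(1)}$ arithmetic operations.
\end{proposition}

For random weights, an exposed statistic is unlikely to be small, whatever the rest of the graph looks like. The bound for entries is almost linear in $\lambda$, which is what yields the base $4$.

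\begin{lemma}\label{lem:anti}
Consider a regular random model, and suppose that $z:=4p^4\lambda\le1$. For an exposed statistic $\Delta$,
\[
\Prob\big(\Omega\cap\{|\Delta|<\lambda\}\big)\le
\begin{cases}
z\,(1+\log(1/z))&\text{if $\Delta$ is an entry,}\\
\sqrt{2z}&\text{if $\Delta$ is a contrast.}
\end{cases}
\]
\end{lemma}

\begin{proposition}\label{prop:samples}
Consider a regular random model. Put $\lambda:=2^{-\mu}p^{-14}/4$ and $\eta:=\lambda/(12p^2)$, and take $10^5\cdot4^\mu p^{33}$ samples under each target. With probability at least $\Prob(\Omega)-5/p$, the event $\Omega$ occurs, the sample covariance matrices satisfy
\begin{equation}\label{eq:accuracy}
(1-\eta)\Sigma^{(I)}\preceq\hat\Sigma^{(I)}\preceq(1+\eta)\Sigma^{(I)}\qquad\text{for all }I\in\I,
\end{equation}
and conditions (a) and (b) of Proposition~\ref{prop:correct} hold.
\end{proposition}

\section{Random Targets}\label{sec:random}

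In Theorem~\ref{thm:main}, the hard structure is adapted to the targets. In the simulations of \citet{HB12}, the targets are drawn independently of the structure. We now consider that setting.

Let $n^*_{\mathrm{rand}}(m)$ be defined like $n^*(\I)$, but for procedures that begin by drawing a family of targets whose union has at most $m$ elements. The family is drawn before any data are seen, independently of the model. The success probability includes this draw.

\begin{theorem}\label{thm:random}
Let $1\le m\le p/2$.
\begin{parts}
\item We have $n^*_{\mathrm{rand}}(m)\le C\,4^{(p/m)\log(20p)}p^{34}$ for an absolute constant $C$. This sample size suffices to recover $\Ess(D)$ with any family that contains $\emptyset$ and whose union is a uniformly random set of $m$ vertices.
\item If $m\to\infty$ and $m/p\to0$, then $n^*_{\mathrm{rand}}(m)\ge4^{(1-o(1))(p/m)\log m}$.
\end{parts}
\end{theorem}

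For $m=o(p)$ with $m=p^{1-o(1)}$, the bounds match and give $n^*_{\mathrm{rand}}(m)=4^{(1+o(1))(p/m)\log p}$. In this range, the exponent depends on the number of intervened vertices and not on how they are grouped into experiments. \citet[Section 5.2.4]{HB12} observed a similar effect empirically for the number of identifiable arrows. The theorem also shows that a polynomial sample size is possible exactly when a constant fraction of the vertices is intervened.

For the upper bound we estimate the relation $\rightsquigarrow$ from the data. Assume $\emptyset\in\I$. For each ordered pair $(y,x)$ of vertices in different atoms, fix a target $I$ containing exactly one of them, and put
\[
\Gamma_{yx}:=
\begin{cases}
\Sigma^{(I)}_{yx}&\text{if }y\in I,\\
\big(K^{(I)}\Sigma^{(\emptyset)}\big)_{yx}&\text{if }x\in I.
\end{cases}
\]
The first case is the usual test for an effect of a randomized variable \citep{EGS05}. The second case detects an effect of $y$ although the experiment does not intervene on $y$.

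\begin{lemma}\label{lem:ancestors}
If $y$ is not an ancestor of $x$, then $\Gamma_{yx}=0$. If $y\to x\in D$, then every regular random model satisfies $\Prob(\Omega\cap\{|\Gamma_{yx}|<\lambda\})\le2p^{3/2}\lambda$.
\end{lemma}

We put $y\rightsquigarrow x$ if the estimate of $\Gamma_{yx}$ is at least $\lambda/2$ in absolute value. This relation may miss remote ancestors, whose effects can be very small. Condition (c) of Proposition~\ref{prop:correct} allows for that.

\section{Conclusion}

We determined, up to polynomial factors, how many samples any conservative family of targets needs to learn a Gaussian causal model with arbitrary structure and random weights. The answer depends only on the largest atom of the family. It is the square of the largest number of backward neighbors of an interventional essential graph. The undirected cliques that make a step of GIES expensive are thus also a statistical obstacle, and no other algorithm avoids it.

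Several questions remain open. The polynomial factor in our upper bound is too large to guide practice. For random targets with $m\le p^{1-\delta}$, the exponents in Theorem~\ref{thm:random} differ by the factor $\log p/\log m$. Finally, we do not know whether the BIC maximizer attains the bound of Theorem~\ref{thm:main}.

\appendix
\section{Graphs and Gaussian Matrices}\label{app:facts}

\subsection{Definitions and Notation}

The \textbf{skeleton} of a DAG is its underlying undirected graph. A \textbf{v-structure} is a pair of arrows $x\to c\leftarrow y$ with $x$ and $y$ nonadjacent. A \textbf{sink} is a vertex without children, and $D[W]$ is the subgraph induced on $W$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. All variables have mean zero, and sample covariance matrices are not centered.

\subsection{Standard Facts}

\begin{enumerate}[label=(F\arabic*)]
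\item In a Gaussian causal model,
\[
K^{(I)}_{xy}=\sum_{c\notin I}L_{cx}L_{cy}+1_{\{x=y\in I\}}.
\]
If $P$ is an initial segment of a topological ordering, the marginal model on $P$ is $L_{P,P}$. The matrix $M=L^{-1}$ has diagonal entries $1/L_{cc}$. Its entry $M_{xc}$ is a sum over the directed paths from $c$ to $x$, and involves only entries of $L$ along these paths.

\item Let $v\in Q\subset W\subset P$. If row $v$ of $K^{I,P}$ is supported in $Q$, then so is row $v$ of $K^{I,W}$. Indeed, the restriction of the former row to $W$ solves the linear system that defines the latter.

\item An $n\times r$ matrix $Z$ with independent standard normal entries, $n\ge r$, has $\E\|Z\|\le\sqrt n+\sqrt r$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt r+t$ of $\sqrt n$ \citep{DS01}. A $1$-Lipschitz function of independent standard normal variables has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

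\item In the QR decomposition of such a matrix $Z$, the entries of the triangular factor are independent. Those above the diagonal are standard normal, and the $i$-th diagonal entry has the $\chi_{n-i+1}$ distribution. This is the Bartlett decomposition \citep[Theorem 3.2.14]{M82}. Every $\chi$ distribution has density at most $1$. For $n>r+1$, the diagonal entries of $(Z^\tr Z)^{-1}$ have mean $1/(n-r-1)$.

\item Project a fixed unit vector of $\mathbb R^N$ onto a uniformly random subspace of dimension $d$, where $3\le d<N$. The squared length of the projection has the $\mathrm{Beta}(d/2,(N-d)/2)$ distribution, and its reciprocal has mean $(N-2)/(d-2)$.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:model}}

We first derive the main results from the statements of Sections~\ref{sec:lower} and~\ref{sec:upper}, which are proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
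\emph{Upper bound.} Let $\rightsquigarrow$ and $\prec$ be the full relation, and let $\mu=a$. Then condition (c) holds. By Propositions~\ref{prop:correct} and~\ref{prop:samples}, Algorithm~1 returns $\Ess(D)$ within the stated number of operations with probability at least $0.9-5/p\ge2/3$. It uses at most $2p\cdot10^5\cdot4^ap^{33}$ samples.

\emph{Lower bound.} For $a<30$, the bound holds with $c=4^{-30}$. Let $a\ge30$. Place a planted model with $r=a$ on a largest atom. Leave the other vertices isolated, with diagonal entries uniform on $[1/2,3/2]$. By Lemma~\ref{lem:regular}, this is a regular random model for every index $(u,w,R)$.

Every target contains the atom or is disjoint from it. In the first case, the variables of the atom are independent standard normal. In the second case, they form an observational sample of the planted model. The other variables are independent of the atom, and their law is known. A procedure using $n$ samples can therefore be simulated from $n$ observational samples of the planted model. The skeleton determines $\{u,w\}$. If $n\le4^aa^{-11}$, Proposition~\ref{prop:lower} shows that the success probability is at most $14/a<2/3$ for some index.
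\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:designs}]
In (i) and (ii), the largest atom has size $p$ and $p-k$, respectively. For (iii), note that $k$ targets create at most $2^k$ atoms. Conversely, divide $[p]$ into at most $2^k$ parts of size at most $\lceil p/2^k\rceil$, and label the parts by distinct binary words of length $k$. Let $I_j$ be the union of the parts whose $j$-th digit is $1$. The parts are then the atoms.

For (iv), we use two results of \citet{HB12}. Undirected edges of an $\I$-essential graph lie inside atoms (their Theorem 18). Every backward neighbor is determined by an edge $(u,v)$ and a set of vertices joined to $v$ by undirected edges (their Proposition 28). Hence $b(\I)\le p^22^a$. For $a\ge2$, the DAGs $D_{u,w,R}$ on a largest atom represent distinct backward neighbors of the complete graph on that atom. So $b(\I)\ge2^{a-2}$, which is also true for $a=1$.
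\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The densities are at most $\sqrt N=10\sqrt r$ by (F4).

The off-diagonal part of $\sqrt NL$ is a standard Gaussian $r\times r$ matrix with some entries replaced by their mean, zero. By Jensen's inequality and (F3), its expected norm is at most $2\sqrt r$. Its norm therefore exceeds $3\sqrt r$ with probability at most $e^{-r/2}$.

A diagonal entry of $\sqrt NL$ has second moment between $N-r+1$ and $N$, and variance at most $1$. Its mean thus lies between $\sqrt{99r}$ and $10\sqrt r$. It deviates from the mean by more than $\sqrt r$ with probability at most $2e^{-r/2}$.

Outside an event of probability $(2r+1)e^{-r/2}$, we obtain $\|L-\Id\|\le0.3+0.11<1/2$. The matrix $L^{(I)}-\Id$ arises from $L-\Id$ by setting rows to zero, so its norm is also less than $1/2$. Hence the singular values of every $L^{(I)}$ lie in $[1/2,3/2]$.
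\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $Z$ be an $N\times r$ standard Gaussian matrix with columns $z_1,\dots,z_r$, and put $K:=Z^\tr Z/N$. Write $\Pi_R$ for the orthogonal projection onto the span of the columns indexed by $R$. Put
\[
s:=r-2,\qquad \varepsilon:=r^52^{-s},\qquad q:=\Prob(|\mathcal N(0,1)|\le\varepsilon).
\]
Since $r\ge30$, we have $\varepsilon\le1/2$. The bound $q\ge2\varepsilon e^{-1/8}/\sqrt{2\pi}$ then gives
\begin{equation}\label{eq:q}
\varepsilon\le2q,\qquad \frac{4\varepsilon^2}{2\pi}\le2q^2.
\end{equation}
In Steps 1 and 2, the pair $u<w$ is fixed. For $R\subset[r]\setminus\{u,w\}$, define
\[
e_R:=\frac{(\Id-\Pi_R)z_w}{\|(\Id-\Pi_R)z_w\|},\qquad g_R:=\langle e_R,z_u\rangle,\qquad B_R:=\{|g_R|\le\varepsilon\}.
\]
The variable $g_R$ is standard normal, so $\Prob(B_R)=q$.

\medskip\noindent\emph{Step 1: the planted model is close to $K$ conditioned on $B_R$.}
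Orthonormalize the columns of $Z$ in the reverse of the ordering $(S,u,w,R)$. This yields a factorization $K=\tilde L^\tr\tilde L$, where $\tilde L$ is a Gaussian causal model for the complete DAG along that ordering, and $\tilde L_{wu}=g_R/\sqrt N$. Let $L$ be $\tilde L$ with this entry set to zero. By (F4), $L$ has the law of the planted model and is independent of $g_R$. In particular, conditioning on $B_R$ does not change the law of $L$.

The matrices $L$ and $\tilde L$ have the same determinant. If $LX=\xi$, then $X_u$ is independent of $\xi_w$, because $u$ precedes $w$. Given the two matrices, the Kullback--Leibler divergence between the laws of one sample is therefore
\[
\tfrac12\,\E\big[(\xi_w+\tilde L_{wu}X_u)^2-\xi_w^2\big]=\tfrac12\,\tilde L_{wu}^2\operatorname{Var}(X_u).
\]
The variance of $X_u$ depends only on the rows up to $u$. It thus equals $(K^{-1})_{uu}$, is independent of $g_R$, and has mean $N/(N-r-1)\le2$. Conditionally on $B_R$, the expected divergence for $n$ samples is at most $n\varepsilon^2/N$.

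Now compare $n$ samples from the planted model with $n$ samples whose precision matrix is $K$ conditioned on $B_R$. We have $n\varepsilon^2\le16/r$. By the inequalities of Pinsker and Jensen, the total variation distance between the two laws is at most
\begin{equation}\label{eq:tv}
\sqrt{\frac{n\varepsilon^2}{2N}}\le\sqrt{\frac{16}{200r^2}}<\frac1r.
\end{equation}

\medskip\noindent\emph{Step 2: the second moment.}
Choose $R$ uniformly and condition $Z$ on $B_R$. The resulting law of $Z$ has the density
\[
Y_{uw}:=\frac1{2^sq}\sum_R1_{B_R}
\]
with respect to its original law. We claim that $\E Y_{uw}^2\le80$. This second moment is the average of $\Prob(B_R\cap B_{R'})/q^2$ over independent uniform sets $R,R'$. Let $h$ be the size of their symmetric difference.

Pairs with $h\le5$ make up a fraction at most $r^52^{-s}=\varepsilon$ of all pairs. For them the ratio is at most $1/q$. By \eqref{eq:q}, they contribute at most $2$.

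Let $h\ge6$. By symmetry, assume $d:=|R\setminus R'|\ge h/2\ge3$. Let $\theta\in[0,\pi]$ be the angle between $e_R$ and $e_{R'}$. Given all columns except $z_u$, the pair $(g_R,g_{R'})$ is bivariate normal with unit variances and correlation $\cos\theta$. Its density is at most $1/(2\pi\sin\theta)$. With \eqref{eq:q}, this gives
\[
\Prob(B_R\cap B_{R'})/q^2\le2\,\E[1/\sin\theta].
\]
Since $\Pi_{R\setminus R'}e_R=0$, we have
\[
\sin\theta=\|e_{R'}-(\cos\theta)e_R\|\ge\|\Pi_{R\setminus R'}e_{R'}\|.
\]
The vector $e_{R'}$ is independent of the columns indexed by $R\setminus R'$, and their span is a uniformly random subspace of dimension $d$. By (F5) and Jensen's inequality,
\[
\E[1/\sin\theta]\le\sqrt{\frac{N-2}{d-2}}\le\sqrt{\frac{6N}{h}}\le\sqrt{\frac{7N}{h+1}}.
\]
The variable $h$ is binomial with parameters $s$ and $1/2$, so the average of $1/(h+1)$ is at most $2/(s+1)$. Applying Jensen's inequality once more,
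\[
\E Y_{uw}^2\le2+2\sqrt{\frac{14N}{r-1}}\le80.
\]

\medskip\noindent\emph{Step 3: averaging over the pairs.}
Apply the estimator to $n$ samples with precision matrix $K$. Let $\psi_{uw}(Z)\in[0,1]$ be the probability, given $Z$, that it outputs $\{u,w\}$. Then $\sum_{u<w}\psi_{uw}\le1$. Consider the planted model with the pair $\{u,w\}$ fixed and $R$ uniform. By \eqref{eq:tv} and the Cauchy--Schwarz inequality, the success probability is at most
\[
\frac1r+\E[Y_{uw}\psi_{uw}]\le\frac1r+\sqrt{80\,\E\psi_{uw}}.
\]
The law of $Z$ is the same for all pairs. Averaging over them and using the concavity of the square root gives the bound
\[
\frac1r+\sqrt{\frac{160}{r(r-1)}}\le\frac{14}r.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:remove}]
Let $F:=\{v,c_1,\dots,c_k\}$ consist of $v$ and its children.

(i) The rows of $L$ indexed by $F$ are supported in $\pa_H(v)\cup F$, and $L_{F,F}$ is invertible. Multiply this block of rows from the left by an orthogonal matrix that makes $L_{F,F}$ lower triangular with positive diagonal in the order $(c_1,\dots,c_k,v)$. Every target in $\I$ contains all of $F$ or none of it, so no $K^{(I)}$ with $I\in\I$ changes. Afterwards, row $c_j$ is supported in $\fa_H(c_j)\setminus\{v\}$, and column $v$ vanishes outside row $v$. Deleting row and column $v$ gives the required model, by (F1).

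(ii) We check the conditions of Theorem~\ref{thm:HB}. Only edges and v-structures containing $v$ need attention, and the skeletons agree. An edge between $v$ and another atom points to $v$ in both DAGs. In neither DAG is $v$ a parent in a v-structure: it is a sink of $\hat H$, and in $H$ it is adjacent to all other parents of its children. Finally, each $c_j$ is adjacent to every other vertex adjacent to $v$. Two nonadjacent parents of $v$ in $\hat H$ are therefore parents of $v$ in $H$. So the v-structures with collider $v$ also agree.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
Suppose the algorithm has reached $W=W_t$, and put $H:=D[W]$. By repeated use of Lemma~\ref{lem:remove}(i), the marginals on $W$ come from a Gaussian causal model $L'$ with structure $H$. So (F1) applies to the matrices $K^{I,W}$. We show that a vertex $v$ passes all tests if and only if it is an $\I$-sink of $H$.

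\medskip\noindent\emph{Step 1: $v$ passes (T1) and (T2) if and only if its children in $H$ lie in $\at(v)$.}
Suppose they do. Every target then contains $v$ and all its children, or none of them. By (F1), the entries in (T1) vanish, and $K^{I,W}_{vv}=\sum_c(L'_{cv})^2$ for all $I\not\ni v$. Both tests are passed, by (a).

Suppose $v$ has a child $c\notin\at(v)$ in $H$. If some target $I$ contains $v$ but not $c$, then $K^{I,W}_{vc}$ is critical and (T1) fails. Otherwise, every target containing $v$ contains $c$, and some target $I$ contains $c$ but not $v$. Since $\I$ is conservative, some target $J$ does not contain $c$, and hence does not contain $v$. Then $K^{I,W}_{vv}-K^{J,W}_{vv}$ is critical and (T2) fails.

\medskip
From now on, assume that $v$ passes (T1) and (T2), and put $J:=J_v$. Fix a topological ordering of $H$, let $c_1,\dots,c_k$ be the children of $v$ in this order, and put
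\[
c_0:=v,\qquad Q_j:=\bigcup_{i\le j}\fa_H(c_i).
\]
None of the $c_j$ lies in $J$. For $x\ne v$, the entry $K^{J,W}_{vx}$ is critical if $x\in Q_k$ and vanishes otherwise. Hence $Q=Q_k$.

We will use the implication
\begin{equation}\label{eq:T}
Q=\fa_H(c_k)\quad\Longrightarrow\quad T\subset C(c_k).
\end{equation}
To see it, note that a parent of $c_k$ deleted earlier was an $\I$-sink with child $c_k$ at that time. It thus lies in $\at(c_k)=\at(v)$. So $Q\setminus\at(v)=\fa_D(c_k)\setminus\at(c_k)$, and \eqref{eq:T} follows from (c).

\medskip\noindent\emph{Step 2: an $\I$-sink passes (T3).}
Here $Q=\fa_H(c_k)$, so $T\subset C(c_k)$. Let $U\subset T\setminus\{v\}$, and let $x,y\in Q\setminus U$ be distinct. Either both lie in $\fa_H(v)$, or the later one is a child $c_j$ and both lie in $\fa_H(c_j)$. In each case they lie in the family of a vertex of $(Q\setminus U)\setminus J$. Since $J=J_{c_k}$, the entry $K^{J,Q\setminus U}_{xy}$ is critical. It is declared nonzero by (b).

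\medskip\noindent\emph{Step 3: a vertex that passes (T3) is an $\I$-sink.}
We use downward induction on $j$, with the hypothesis
\begin{equation}\label{eq:ind}
Q_j=Q\setminus\{c_{j+1},\dots,c_k\}\quad\text{and}\quad c_{j+1},\dots,c_k\in T.
\end{equation}
This holds for $j=k$. Assume it for some $j\ge1$.

Let $P$ consist of $c_j$ and the vertices of $H$ preceding it, so that $Q_j\subset P$. By (F1), row $c_j$ of $K^{J,P}$ is supported in $\fa_H(c_j)$. By (F2), so is row $c_j$ of $K^{J,Q_j}$. But (T3) examines this matrix, so by (a) it has no vanishing off-diagonal entry. Therefore
\begin{equation}\label{eq:family}
Q_j=\fa_H(c_j).
\end{equation}
In particular, every $y\in Q\setminus\at(v)$ is a parent of $c_j$. By (c), $c_j\in T$.

It follows that (T3) also examines the set $W':=Q_j\setminus\{c_j\}$, which satisfies $Q_{j-1}\subset W'\subset P\setminus\{c_j\}$. The children of $v$ in $P\setminus\{c_j\}$ are $c_1,\dots,c_{j-1}$. By (F1) and (F2), row $v$ of $K^{J,W'}$ is supported in $Q_{j-1}$. As before, this forces $W'=Q_{j-1}$, which is \eqref{eq:ind} for $j-1$.

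Since $Q_0=\fa_H(v)$, equations \eqref{eq:ind} and \eqref{eq:family} give $\fa_H(c_j)=\fa_H(v)\cup\{c_1,\dots,c_j\}$ for all $j$. So $v$ is an $\I$-sink.

\medskip\noindent\emph{Step 4: output and running time.}
By induction on $t$, the algorithm visits exactly the sets $W_t$. For an $\I$-sink $v$, the set $Q\setminus\{v\}$ consists of the vertices adjacent to $v$ in $H$. Applying Lemma~\ref{lem:remove}(ii) in the reverse order of elimination gives $\hat D\sim_\I D$.

At most $p^2$ pairs $(W,v)$ are tested. If (T3) gets past $U=\emptyset$, then $Q=\fa_H(c_k)$: this is trivial for $k=0$, and otherwise follows from the argument for \eqref{eq:family} with $j=k$. By \eqref{eq:T}, at most $2^\mu$ sets $U$ are examined, each in polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Let $J$ be a target, let $c\in W\setminus J$, and put $R:=[p]\setminus W$. Write row $c$ of $L$ as a column vector $\ell$. Then $K^{(J)}=K'+\ell\ell^\tr$, where $K'$ does not depend on $\ell$.

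Take a vector $\zeta$ supported in $R$, and put $\beta:=L^{(J)}\zeta$ and $M:=(L^{(J)})^{-1}$. Then
\[
\ell^\tr\zeta=\beta_c,\qquad \zeta^\tr K'\zeta=\sum_{i\ne c}\beta_i^2,\qquad 0=\zeta_c=\frac{\beta_c}{L_{cc}}+\sum_{i\ne c}M_{ci}\beta_i.
\]
Since $\sum_iM_{ci}^2=\Sigma^{(J)}_{cc}$, the Cauchy--Schwarz inequality gives
\[
(\ell^\tr\zeta)^2\le\big(L_{cc}^2\Sigma^{(J)}_{cc}-1\big)\,\zeta^\tr K'\zeta.
\]
In particular, $\zeta^\tr K'\zeta=0$ implies $\beta=0$ and so $\zeta=0$. Thus $K'_{R,R}$ is positive definite. Maximizing $(\ell^\tr\zeta)^2/\zeta^\tr K'\zeta$ over $\zeta$ yields
\[
\gamma:=\frac1{1+\ell_R^\tr(K'_{R,R})^{-1}\ell_R}\ge\frac1{L_{cc}^2\Sigma^{(J)}_{cc}},
\]
with $\gamma=1$ if $R=\emptyset$. As $L_{cc}^2\le K^{(J)}_{cc}$, we have $\gamma\ge p^{-2}$ on $\Omega$.

The matrix $K^{J,W}$ is the Schur complement of the block $(R,R)$ in $K^{(J)}$. By the Sherman--Morrison formula,
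\begin{equation}\label{eq:schur}
K^{J,W}=G+\gamma\,(\ell_W-\tau)(\ell_W-\tau)^\tr,
\end{equation}
where $G:=K'_{W,W}-K'_{W,R}(K'_{R,R})^{-1}K'_{R,W}$ and $\tau:=K'_{W,R}(K'_{R,R})^{-1}\ell_R$. None of $G$, $\gamma$ and $\tau$ depends on $\ell_W$. We condition on all entries of $L$ outside $\ell_W$. We may assume $\gamma\ge p^{-2}$, since otherwise $\Omega$ cannot occur.

\medskip\noindent\emph{Entries.} An exposed entry has the form $\Delta=K^{J,W}_{xy}$ with $x,y\in\fa_D(c)$ and $c$ as above. By \eqref{eq:schur}, $\Delta=G_{xy}+\gamma V_1V_2$, where $V_1$ and $V_2$ are independent with densities at most $p$. Given $V_2$, the probability of $|\Delta|<\lambda$ is at most $\min\{1,2p^3\lambda/|V_2|\}$. This quantity exceeds $t\in(0,1)$ with probability at most $z/t$. Its mean is therefore at most
\[
\int_0^1\min\{1,z/t\}\,dt=z\,(1+\log(1/z)).
\]

\noindent\emph{Contrasts.} An exposed contrast has the form $\Delta=K^{I,W}_{vv}-K^{J,W}_{vv}$ with $v\in\pa_D(c)$ and $c\in(W\cap I)\setminus J$. The first term does not depend on $\ell$, because $c\in I$. By \eqref{eq:schur}, $\Delta$ is a constant minus $\gamma V^2$, where $V$ has density at most $p$. The event $|\Delta|<\lambda$ confines $V^2$ to an interval of length at most $2p^2\lambda$. It thus confines $V$ to a set of measure at most $2\sqrt{2p^2\lambda}$, and has probability at most $2p\sqrt{2p^2\lambda}=\sqrt{2z}$.
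\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:samples}]
Here $z=2^{-\mu}p^{-10}$ and $1+\log(1/z)\le2p$. The list of critical statistics does not depend on $L$. By Lemma~\ref{lem:anti}, the probability that $\Omega$ occurs and some critical statistic is less than $\lambda$ in absolute value is at most
\[
2p^42^\mu\cdot2pz+4p^4\sqrt{2z}\le4p^{-5}+4p^{-1}.
\]
The number of samples per target is at least $36p/\eta^2$. Given $L$, apply (F3) with $t=\sqrt p$ to the whitened data. It follows that \eqref{eq:accuracy} fails with probability at most $4pe^{-p/2}$. The two failure probabilities add up to at most $5/p$.

The inequalities \eqref{eq:accuracy} pass to all principal submatrices. On $\Omega$, inverting them shows that the estimate of every $K^{I,W}$ has error at most $2\eta p$ in operator norm. All statistics are thus estimated simultaneously with error at most $4\eta p<\lambda/2$. This implies (a) and (b).
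\end{proof}

\subsection{Proofs for Section~\ref{sec:random}}

\begin{proof}[Proof of Lemma~\ref{lem:ancestors}]
Suppose $y\in I$ and $x\notin I$, and put $M:=(L^{(I)})^{-1}$. Row $y$ of $M$ is a row of $\Id$, so $\Gamma_{yx}=M_{xy}$. By (F1), this vanishes unless $y$ is an ancestor of $x$. Moreover,
\[
M_{xy}=-\frac1{L_{xx}}\sum_{u\in\pa_D(x)}L_{xu}M_{uy},
\]
where $M_{yy}=1$ and none of the $M_{uy}$ depends on row $x$ of $L$.

Suppose $x\in I$ and $y\notin I$, and put $M:=L^{-1}$. Row $y$ of $K^{(\emptyset)}-K^{(I)}$ is the sum over $c\in I$ of $L_{cy}$ times row $c$ of $L$. Since $K^{(\emptyset)}\Sigma^{(\emptyset)}=\Id$ and $L\Sigma^{(\emptyset)}=M^\tr$, we get
\[
\Gamma_{yx}=-\sum_{c\in I}L_{cy}M_{xc}.
\]
A nonzero term requires a child $c$ of $y$ that equals $x$ or is an ancestor of $x$. So $\Gamma_{yx}$ again vanishes unless $y$ is an ancestor of $x$. No directed path from a child of $y$ visits $y$. For such a child $c$, the entry $M_{xc}$ therefore does not depend on $L_{xy}$.

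In both cases, if $y\to x\in D$, then $\Gamma_{yx}$ is an affine function of $L_{xy}$ with slope $-1/L_{xx}$. On $\Omega$ we have $L_{xx}\le\sqrt p$. Conditioning on all other entries of $L$ gives the bound $p\cdot2\lambda\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
(i) Let $A$ be the union of the targets. Every atom lies in $A$ or in its complement. Let $\prec$ be the ancestor relation of $D$, and fix a topological ordering of $D$.

The elements of $C(c)$ come after all elements of $\fa_D(c)\setminus\at(c)$. So if $|C(c)|\ge j$, the last $j$ elements of $\fa_D(c)$ lie in one atom. These $j$ vertices do not depend on $A$. The probability that they all lie in $A$, or all lie outside $A$, is at most
\[
(m/p)^j+(1-m/p)^j\le2e^{-jm/p}.
\]
Put $\mu:=\min\{p,\lceil(p/m)\log(20p)\rceil\}$. By a union bound, $|C(c)|\le\mu$ for all $c$ with probability at least $0.9$.

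Condition on a family for which this holds, and use the threshold and sample size of Proposition~\ref{prop:samples}. Under $\Omega$ and \eqref{eq:accuracy}, every $\Gamma_{yx}$ is estimated with error at most
\[
2\eta p\cdot2p+p\cdot\eta p=5\eta p^2<\lambda/2.
\]
By Lemma~\ref{lem:ancestors}, condition (c) then holds outside a further event of probability at most $2p^{7/2}\lambda\le1/p$. By Proposition~\ref{prop:correct}, the overall success probability is at least $0.9\,(0.9-6/p)\ge2/3$. The total sample size is $O(4^\mu p^{34})$.

\medskip
(ii) Fix $\delta\in(0,1)$, and put $r:=\lfloor(1-\delta)(p/m)\log m\rfloor$ and $k:=\lfloor p/r\rfloor$. Then $r=o(p)$. Considering $m\ge\sqrt p$ and $m<\sqrt p$ separately shows that $r/\log p\to\infty$.

Choose $k$ disjoint blocks of $r$ vertices uniformly at random. On each block, place an independent planted model with a uniform index. Leave the other vertices isolated, with diagonal entries uniform on $[1/2,3/2]$. Since $3kre^{-r/2}\to0$, Lemma~\ref{lem:regular} shows that every choice of blocks and indices gives a regular random model for large $p$.

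Condition on the family drawn by the procedure, and let $A$ be a set of $m$ vertices containing all its targets. A given block avoids $A$ with probability
\[
\rho=\prod_{i=0}^{r-1}\Big(1-\frac m{p-i}\Big)=e^{-(1+o(1))mr/p}\ge m^{-1+\delta-o(1)}.
\]
Two given blocks both avoid $A$ with probability at most $\rho^2$. By Chebyshev's inequality, the probability that no block avoids $A$ is at most $1/(k\rho)$. This tends to zero, because $k\ge m/(2\log m)$.

Suppose some block avoids $A$, and consider the first one. Condition on the blocks and on the model outside this block. Under every target, the variables of the block form an observational sample of its planted model, and all other variables can be simulated. If $n\le4^rr^{-11}$, Proposition~\ref{prop:lower} bounds the conditional success probability by $14/r$.

The success probability, averaged over blocks and indices, is therefore $o(1)$. So it is below $2/3$ in some regular random model. We conclude that
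\[
n^*_{\mathrm{rand}}(m)>4^rr^{-11}=4^{(1-\delta-o(1))(p/m)\log m}.
\]
Since $\delta$ was arbitrary, the claim follows.
\end{proof}

\end{document}
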